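# On the Depth Needed to Approximate High-Dimensional Group Cuts by Merging Low-Dimensional Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential-merge operation of Dey and Richard builds a cut for several rows by feeding one group cut into another. We determine, up to logarithmic factors, how deeply merges must be nested in the worst case to reproduce the continuous coefficients of an $m$-row cut within a factor $1/(1-\epsilon)$. Each merge may use any finite number of earlier cuts. If the cut comes from a bounded lattice-free convex set with asymmetry $\sigma$ about the fractional point, then depth $O(m^2\log^2 m\,\log(2\sigma/\epsilon))$ suffices, with the Gomory mixed integer cut as the only building block. Conversely, for large $m$ there is a simplex cut with $\sigma\le 2m$ that requires depth $\Omega(m^2\log(1/\epsilon)/\log^3(2k))$ for all $\epsilon\le 1/8$, even if every Lipschitz minimal function of $k\le m/\log m$ rows is available. In the worst case, therefore, passing from one row to $m/\log m$ rows saves only a polylogarithmic factor. The same arguments determine, within a factor $O(\log^2 m)$, the worst-case rate of convergence of the split closure on rational polytopes with $m$ integer variables. For large $n$ and $\Delta\ge n^{2n}$, they also show that the largest split rank of an inequality in $n$ integer variables, with all variables and coefficients bounded by $\Delta$, is $n^2\log\Delta$ within a factor $O(\log^2 n)$.

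## 1 Introduction

The group relaxations of Gomory and Johnson [1972] and Johnson [1974] yield cutting planes from any number of tableau rows. A main reason to use many rows is to obtain better coefficients for the continuous variables. Dey and Richard [2007] showed that some of this gain can be had by applying one-row cuts in succession, and that their *sequential-merge* operation even produces facets of high-dimensional group problems. They ended by asking for high-dimensional cuts that are hard to obtain from one-dimensional ones.

The qualitative side of this question is understood through split cuts. Some multi-row cuts have infinite split rank; see Cook et al. [1990], Dey and Louveaux [2011] and Basu et al. [2012]. A single round of split cuts can be arbitrarily weaker than a two-row cut; see Basu et al. [2011]. Nevertheless, repeated rounds converge to the mixed integer hull; see Owen and Mehrotra [2001] and Del Pia and Weismantel [2012]. The difficulty of a cut is thus measured by the speed of this convergence.

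For pure integer programs, Basu et al. [2023] conjectured that the split rank is polynomial in the encoding length. Bhardwaj and Narayanan [2026a] proved this in fixed dimension, and Bhardwaj and Narayanan [2026b] give a polynomial bound in general. The lower bounds known to us are linear in the dimension, as in Dash and Dubey [2021], or logarithmic in the data in dimension three, as in Conforti et al. [2015]. To the best of our knowledge, the true dependence on the dimension was not known. Nor was it known whether cuts from a moderate number of rows converge substantially faster than cuts from one row.

In this paper, we answer both questions up to logarithmic factors. Consider $m$-row cuts from bounded lattice-free sets of asymmetry at most $2m$, and building blocks with $k\le m/\log m$ rows. For large $m$ and $\epsilon\le1/8$, the worst-case depth needed to match the continuous coefficients within a factor $1/(1-\epsilon)$ is
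$$m^2\log(1/\epsilon)$$
up to a factor $O(\log^3m)$ in either direction, *whatever the value of $k$*. Our bounds concern depth, or equivalently rounds. They do not bound the number of cuts in a round or the time needed to find them.

In Section 2 we define merges with several inner functions and their depth. In Section 3 we prove the upper bound. As in Bhardwaj and Narayanan [2026b], we use a barrier on a lattice-free region and find a split in its local norm. The exponent two comes from combining the entropic barrier with Gaussian measures on lattices and a recent theorem of Bizeul and Klartag [2025]. In Section 4 we prove the lower bound. Its main step shows that, on suitable lattices, a $k$-row cut penetrates a convex set hardly further than a one-row cut can. In Section 5 we apply both arguments to the split closure. Section 6 lists some open questions.

## 2 Group Approach and Merging

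Throughout, $m\ge2$, $|\cdot|$ is the Euclidean norm, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We regard functions on $I^m=\mathbb R^m/\mathbb Z^m$ as periodic functions on $\mathbb R^m$, and we let $r\in\mathbb R^m\setminus\mathbb Z^m$.

**Definition 1 (Gomory and Johnson, 1972, Johnson, 1974)** *The group problem $PI(r,m)$ consists of the finitely supported $t:I^m\to\mathbb Z_+$ with $\sum_x x\,t(x)=r$ in $I^m$. A function $\phi:I^m\to\mathbb R_+$ is valid if $\sum_x\phi(x)t(x)\ge1$ for all such $t$. It is minimal if it is valid and no other valid function lies below it.* □

**Theorem 2 (Gomory and Johnson, 1972, Johnson, 1974)** *A function $\phi:I^m\to\mathbb R_+$ is minimal iff $\phi(0)=0$, $\phi$ is subadditive, and $\phi(x)+\phi(r-x)=1$ for all $x$. If $\phi$ is minimal and Lipschitz, then $\mu_\phi(v)=\lim_{t\downarrow0}\phi(tv)/t$ exists, is sublinear, and satisfies $\phi\le\mu_\phi$.* □

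The value $\mu_\phi(v)$ is the cut coefficient of a continuous variable with column $v$. The next definition isolates the property that makes these coefficients correct.

**Definition 3** *A sublinear function $\psi:\mathbb R^m\to\mathbb R_+$ is valid for $r$ if $\psi\ge1$ on $r+\mathbb Z^m$. If $\psi(v)>0$ for all $v\neq0$, its asymmetry is $\sigma(\psi)=\max_{v\ne0}\psi(-v)/\psi(v)$.* □

Positivity means that the lattice-free set $\{x:\psi(x+r)\le1\}$ is bounded. A valid $\psi$ gives the cut $\sum_j\psi(v_j)s_j\ge1$ for the points with $x\in\mathbb Z^m$ of the corner relaxation
$$P=\Big\{(x,s)\;:\;x+r=\sum_j v_js_j,\ s\ge0\Big\}.\tag{1}$$
Every $\mu_\phi$ is valid for $r$. We write $\xi_\theta$ for the Gomory mixed integer cut (GMIC) with right-hand side $\theta\in(0,1)$, so that $\mu_{\xi_\theta}(t)=\max\{t/\theta,\,-t/(1-\theta)\}$.

To merge, we form $k$ integer combinations of the rows, add multiples of earlier cuts to them, and apply a $k$-row function to the result.

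**Definition 4 (Merge)** *Let $h_1,\dots,h_n$, $n\ge0$, be Lipschitz minimal functions for $PI(r,m)$. Let $U\in\mathbb Z^{k\times m}$ and $\lambda_1,\dots,\lambda_n\in\mathbb R^k$ be such that $r'=Ur+\sum_i\lambda_i\notin\mathbb Z^k$. Let $g$ be a Lipschitz minimal function for $PI(r',k)$ and put $\omega_i=\mu_g(-\lambda_i)$. The merge with outer function $g$ and inner functions $h_i$ is*
$$\phi(x)=\frac{g\big(Ux+\sum_i\lambda_ih_i(x)\big)+\sum_i\omega_ih_i(x)}{1+\sum_i\omega_i}.\qquad\square$$

**Proposition 5** *The merge $\phi$ is a Lipschitz minimal function for $PI(r,m)$, and*
$$\Big(1+\sum_i\omega_i\Big)\mu_\phi(v)=\mu_g\Big(Uv+\sum_i\lambda_i\mu_{h_i}(v)\Big)+\sum_i\omega_i\mu_{h_i}(v).\tag{2}$$

**Proof:** Clearly $\phi$ is periodic, Lipschitz, nonnegative and zero at the origin. Put $Y(x)=Ux+\sum_i\lambda_ih_i(x)$. Then $Y(r-x)=r'-Y(x)$, which gives $\phi(x)+\phi(r-x)=1$. With $\delta_i=h_i(x)+h_i(x')-h_i(x+x')\ge0$ we have $Y(x+x')=Y(x)+Y(x')-\sum_i\delta_i\lambda_i$. Since $g$ is subadditive and $g\le\mu_g$,
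$$g(Y(x+x'))\le g(Y(x))+g(Y(x'))+\sum_i\omega_i\delta_i .$$
This is the subadditivity of $\phi$. Formula (2) is the chain rule for directional derivatives, which applies because $g$ is Lipschitz. □

**Definition 6 (Depth)** *Let $\mathcal M^k_0=\emptyset$. Let $\mathcal M^k_{t+1}$ be the convex hull of $\mathcal M^k_t$ and of all merges whose inner functions lie in $\mathcal M^k_t$ and whose outer function has at most $k$ rows. The members of $\mathcal M^k_t$ have depth at most $t$. The subclass $\mathcal G_t\subseteq\mathcal M^1_t$ is defined in the same way with GMICs as the only outer functions.* □

**Example 7** Take $k=n=1$ and $U=(1,\dots,1)$. Let the inner function $h$ depend only on the rows after the first. Let $R_2$ be the sum of their right-hand sides, and put $\lambda_1=-R_2$. If $\mu_g(1)=1/r_1$, then $\omega_1=R_2/r_1$ and the merge is the function $g\Diamond h$ of Dey and Richard [2007, Proposition 21]. Their projection step composes a function with an integer matrix, which changes only the matrices $U$. Hence their iterated and projected sequential-merge facets built from $t$ one-row functions lie in $\mathcal M^1_t$. □

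We prove the lower bound for the following closure, which contains all merges.

**Definition 8 ($k$-row closure)** *Let $P$ be a closed convex set with integer variables $x\in\mathbb R^m$ and possibly further continuous variables. Suppose that*
$$Ux+r'=\sum_{i=1}^n v_is_i\quad\text{on }P,\tag{3}$$
*where $U$ is an integer matrix with at most $k$ rows and the $s_i$ are affine functions that are nonnegative on $P$. If $\psi$ is valid for $r'$, then $\sum_i\psi(v_i)s_i\ge1$ is a $k$-row cut of $P$. The $k$-row closure of $P$ is the set of its points that satisfy all $k$-row cuts. We write $P_k^t$ for the $t$-th iterate of this closure.* □

The rows of $U$ need not be linearly independent.

**Proposition 9** *If $P$ is the set (1) and $\phi\in\mathcal M^k_t$, then $\sum_j\mu_\phi(v_j)s_j\ge1$ holds on $P^t_k$.*

**Proof:** We use induction on $t$. Convex combinations preserve the claim, so let $\phi$ be a merge with inner functions in $\mathcal M^k_{t-1}$. The slacks $s_i'=\sum_j\mu_{h_i}(v_j)s_j-1$ are nonnegative on $P^{t-1}_k$, and
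$$Ux+r'=\sum_j\Big(Uv_j+\sum_i\lambda_i\mu_{h_i}(v_j)\Big)s_j-\sum_i\lambda_is_i' .$$
By (2), the cut that $\mu_g$ generates from this identity is the desired inequality. □

Both bounds use Gaussian measures on lattices. For a countable subset $S$ of a Euclidean space, put $\rho_s(S)=\sum_{u\in S}\exp(-\pi|u|^2/s^2)$. We write $G$ for a standard Gaussian vector, $L^*$ for the dual of a lattice $L$ within its span, and $\|\cdot\|_K$ for the gauge of $K$.

**Theorem 10 (Banaszczyk, 1993, 1996)** *There is an absolute constant $C_1$ such that the following hold for every full-rank lattice $L$ in an $n$-dimensional Euclidean space.*

1. *$\sum_{u\in L}|u|^2\rho_s(u)\le\frac{ns^2}{2\pi}\rho_s(L)$ for all $s>0$.*
2. *If $S=-S$ is a convex body and $s\ge C_1\mathbb E\|G\|_S$, then $\rho_{1/s}((L-x)\setminus S)\le\frac14\rho_{1/s}(L)$ for all $x$.* □

Part 2 is usually stated with $(\mathbb E\|G\|_S^2)^{1/2}$, which is within an absolute factor of $\mathbb E\|G\|_S$.

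**Proposition 11** *Let $N$ be a seminorm with $N(w-x)>1$ for all $w\in L$, and let $s>C_1\mathbb EN(G)$. Then*
$$\sum_{u\in L^*}\rho_s(u)\cos(2\pi u\cdot x)\le\tfrac14\rho_s(L^*).$$

**Proof:** Apply Theorem 10 to the unit ball of $N+\delta|\cdot|$ for small $\delta>0$. This ball misses $L-x$, so $\rho_{1/s}(L-x)\le\frac14\rho_{1/s}(L)$. Now apply Poisson summation to both sides. □

## 3 Approximating High-Dimensional Cuts by Merging GMICs

In this section, we construct on every lattice-free convex body a concave function that one round of one-row cuts lowers by a fixed factor. We need two results from convex geometry.

**Theorem 12 (Bubeck and Eldan, 2019, Chewi, 2023)** *Let $K\subset\mathbb R^m$ be a convex body. For $x\in\operatorname{int}K$ put*
$$F(x)=\sup_{p\in\mathbb R^m}\Big\{p\cdot x-\log\frac1{\operatorname{vol}K}\int_K\exp(p\cdot y)\,dy\Big\},\qquad\|d\|_x^2=d^T\nabla^2F(x)\,d .$$

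1. *$F$ is smooth and nonnegative, vanishes at the centroid of $K$, and tends to infinity at $\partial K$.*
2. *$\nabla^2F(x)^{-1}$ is the covariance matrix of a log-concave probability measure on $K$ with mean $x$.*
3. *$F$ is an $m$-self-concordant barrier. In particular $(\nabla F(x)\cdot d)^2\le m\|d\|_x^2$. If $\|y-x\|_x<1$, then $y\in\operatorname{int}K$ and $\|d\|_y\ge(1-\|y-x\|_x)\|d\|_x$.* □

**Theorem 13 (Bizeul and Klartag, 2025, using Klartag, 2023)** *Let $X$ be a log-concave random vector in $\mathbb R^m$ with mean zero and identity covariance. For every convex body $K$, not necessarily symmetric, with $0\in\operatorname{int}K$,*
$$\mathbb E\|G\|_K\le C\log m\cdot\mathbb E\|X\|_K .\qquad\square$$

A *split* of a translate $\Gamma=r+\mathbb Z^m$ is a set $\{v:\beta<u\cdot v<\beta+1\}$ with $u\in\mathbb Z^m\setminus\{0\}$ and $\beta\in u\cdot r+\mathbb Z$.

**Proposition 14** *There is a number $\eta_m\in(0,1)$ with $\eta_m\ge c/(m\log m)^2$ and the following property. Let $K\subset\mathbb R^m$ be a convex body whose interior misses a translate $\Gamma$ of $\mathbb Z^m$. Then there is a concave function $H:K\to[0,1]$, equal to $1$ at the centroid, such that for every $x\in\operatorname{int}K$ there exist*

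1. *a full-dimensional closed ellipsoid $E\subset\operatorname{int}K$, centered at $x$ and contained in a split of $\Gamma$, and*
2. *an affine function $\chi$ with $\chi(x)=(1-\eta_m)H(x)$ and $H<\chi$ on $\partial E$.*

**Proof:** Put $H=\exp(-F/(2m))$, extended continuously by zero to $\partial K$. By Theorem 12,
$$d^T\nabla^2H(y)\,d=H(y)\Big(\frac{(\nabla F(y)\cdot d)^2}{4m^2}-\frac{\|d\|_y^2}{2m}\Big)\le-\frac{H(y)\|d\|_y^2}{4m}.\tag{4}$$
Hence $H$ is concave.

Write $\Gamma=r+\mathbb Z^m$ and fix $x\in\operatorname{int}K$. Give $\mathbb R^m$ the Euclidean structure $\|\cdot\|_x$, and measure linear functionals in the dual norm. Let $X$ have the distribution in part 2 of Theorem 12. Then $X-x$ has identity covariance and $\|X-x\|_{K-x}\le1$. By Theorem 13, the norm
$$N(d)=2\max\{\|d\|_{K-x},\|-d\|_{K-x}\}$$
satisfies $\mathbb EN(G)\le C\log m$. Also $N(w-x)\ge2$ for all $w\in\Gamma$.

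Take $s=C\log m\ge1$ large enough for Proposition 11. Draw an integer functional $u$ with probability proportional to $\rho_s(u)$. The mean of $\cos(2\pi u\cdot(x-r))$ is at most $1/4$. Therefore this cosine is at most $1/2$ with probability at least $1/6$. By Theorem 10 and Markov's inequality, the norm of $u$ exceeds $s\sqrt m$ with probability at most $1/(2\pi)<1/6$. So some $u$ of norm at most $s\sqrt m$ has $u\cdot(x-r)$ at distance at least $1/6$ from $\mathbb Z$. It follows that
$$E=\{y:\|y-x\|_x\le\tau\},\qquad\tau=\frac1{7s\sqrt m},$$
lies in a split of $\Gamma$ and in $\operatorname{int}K$.

For $y\in E$ we have $2y-x\in K$, so $H(y)\ge H(x)/2$. We also have $\|d\|_y\ge\|d\|_x/2$. Taylor's formula and (4) now give, for $y\in\partial E$,
$$H(y)\le H(x)+\nabla H(x)\cdot(y-x)-\frac{\tau^2}{64m}H(x).$$
Take $\eta_m=\tau^2/(65m)$ and $\chi(y)=(1-\eta_m)H(x)+\nabla H(x)\cdot(y-x)$. □

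Next we translate splits into merges. Fix a sublinear function $\psi$ that is valid for $r$.

**Definition 15** *Let $\mathcal A_t$ be the set of affine functions $\ell(v)=\gamma+p\cdot v$ with $\gamma\ge0$ such that*
$$p\cdot v+\gamma\mu_\phi(v)\le\psi(v)\quad\text{for all }v,$$
*for some $\phi\in\mathcal G_t$. When $\gamma=0$, no $\phi$ is required. Put $\psi_t=\sup_{\ell\in\mathcal A_t}\ell$.* □

The sets $\mathcal A_t$ are convex and increase with $t$, and $\psi_0=\psi$. The calculation below adapts the derivation of split cuts as mixed integer rounding cuts by Nemhauser and Wolsey [1990].

**Proposition 16** *Let $E$ be a full-dimensional closed ellipsoid with center $x$ that lies in a split of $r+\mathbb Z^m$. If $\ell$ is affine and $\psi_t>\ell$ on $\partial E$, then $\psi_{t+1}(x)\ge\ell(x)$.*

**Proof:** We may assume $\psi_t(x)<\ell(x)$. By compactness, the maximum of finitely many members of $\mathcal A_t$ exceeds $\ell$ on $\partial E$. This maximum is convex and is below $\ell$ at $x$, so it exceeds $\ell$ everywhere outside $E$.

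Let the split be $\beta<u\cdot v<\beta+1$. Linear programming duality on each side of it gives $\ell_0,\ell_1\in\mathcal A_t$ and $\nu_0,\nu_1\ge0$ such that
$$\ell_0-\ell+\nu_0(u\cdot v-\beta)\qquad\text{and}\qquad\ell_1-\ell+\nu_1(\beta+1-u\cdot v)$$
are nonnegative constants. Thus $\ell_0\ge\ell$ on $\{u\cdot v=\beta\}$ and $\ell_1\ge\ell$ on $\{u\cdot v=\beta+1\}$, and $\ell_1-\ell_0$ is a function of $u\cdot v$. Neither $\ell_i$ dominates $\ell$ on both hyperplanes, because $\ell_i(x)<\ell(x)$. Hence $\ell_1-\ell_0$ is negative on the first hyperplane and positive on the second. That is,
$$\ell_1-\ell_0=\nu(u\cdot v-\beta-1+\theta)\quad\text{with }\nu>0,\ 0<\theta<1.\tag{5}$$
The function $\ell'=(1-\theta)\ell_0+\theta\ell_1+\nu\theta(1-\theta)$ equals $\ell_0$ on the first hyperplane and $\ell_1$ on the second. Therefore $\ell'(x)\ge\ell(x)$, and it suffices to show that $\ell'\in\mathcal A_{t+1}$.

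Write $\ell_i=\gamma_i+p_i\cdot v$ and $\ell'=\gamma'+p'\cdot v$. Choose $h_i\in\mathcal G_t$ with $A_i(v):=p_i\cdot v+\gamma_i\mu_{h_i}(v)\le\psi(v)$, omitting $h_i$ if $\gamma_i=0$. Put $\lambda_0=-\gamma_0/\nu$ and $\lambda_1=\gamma_1/\nu$. Evaluating (5) at $v=0$ shows that $u\cdot r+\lambda_0+\lambda_1\equiv\theta\pmod 1$. So we may form the merge $\phi\in\mathcal G_{t+1}$ with row $u$, outer function $\xi_\theta$ and these multipliers. Its weights are $\omega_0=\gamma_0/(\nu\theta)$ and $\omega_1=\gamma_1/(\nu(1-\theta))$, whence
$$\gamma'=\nu\theta(1-\theta)(1+\omega_0+\omega_1).$$
Since $p_1-p_0=\nu u$, the argument of $\mu_{\xi_\theta}$ in (2) is $(A_1-A_0)/\nu$. Therefore
$$\psi\ge\max\{A_0,A_1\}=(1-\theta)A_0+\theta A_1+\nu\theta(1-\theta)\,\mu_{\xi_\theta}\Big(\frac{A_1-A_0}{\nu}\Big)=p'\cdot v+\gamma'\mu_\phi .\qquad\square$$

**Theorem 17 (Approximation Theorem)** *Let $\psi:\mathbb R^m\to\mathbb R_+$ be sublinear, valid for $r$, and positive away from the origin. Let $0<\epsilon<1$. Then there is $\phi\in\mathcal G_t$ with*
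$$(1-\epsilon)\mu_\phi\le\psi\qquad\text{and}\qquad t\le Cm^2\log^2m\cdot\log\frac{2\sigma(\psi)}{\epsilon}.$$
*Moreover $(1-\epsilon)\phi(x)\le\min_{w\in\mathbb Z^m}\psi(x+w)$ for all $x$.*

**Proof:** Apply Proposition 14 to $K=\{\psi\le1\}$ and $\Gamma=r+\mathbb Z^m$. Let $\bar x$ be the centroid of $K$ and put $\sigma=\sigma(\psi)$. The point $-\bar x/\sigma$ lies in $K$, so concavity gives $H(0)\ge1/(1+\sigma)$. Concavity also gives $H\ge(1-\psi)H(0)$ on $K$. This proves the case $t=0$ of
$$\psi_t\ge1-\kappa_tH\ \text{ on }\operatorname{int}K,\qquad\kappa_t=(1+\sigma)(1-\eta_m)^t.\tag{6}$$
Assume (6) for $t$. Given $x\in\operatorname{int}K$, take $E$ and $\chi$ from Proposition 14. Then $\psi_t>1-\kappa_t\chi$ on $\partial E$. Proposition 16 yields $\psi_{t+1}(x)\ge1-\kappa_{t+1}H(x)$. So (6) holds for all $t$.

Take the least $t$ with $\kappa_t<\epsilon$; it satisfies the stated bound. By compactness, the maximum of finitely many members of $\mathcal A_t$ exceeds $1-\epsilon$ on $K$. Add finitely many linear minorants of $\psi$ whose maximum exceeds $1-\epsilon$ on $\partial K$. By homogeneity, the overall maximum then exceeds $1-\epsilon$ on $\mathbb R^m$. By linear programming duality, some convex combination of these functions is a constant $\gamma\ge1-\epsilon$. This constant belongs to $\mathcal A_t$, which means that $\gamma\mu_\phi\le\psi$ for some $\phi\in\mathcal G_t$. The last claim holds because $\phi$ is periodic and $\phi\le\mu_\phi$. □

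The function $\phi$ depends only on $\psi$, $r$ and $\epsilon$, so it serves for all columns at once. The last claim says that it also matches the fill-in coefficients that $\psi$ gives to integer variables.

## 4 Cuts That Are Hard to Derive from Low-Dimensional Group Problems

In this section, we show that the exponent in Theorem 17 is optimal, even when the outer functions have many rows. We first bound how far a $k$-row cut can penetrate a convex set. We measure penetration by inscribed balls, as Poirrier and Yu [2019] do.

**Theorem 18 (Reverse Minkowski Theorem, Regev and Stephens-Davidowitz, 2024)** *Let $M$ be a lattice of rank $j$ all of whose nonzero sublattices have determinant at least $1$. Then $\rho_{1/t}(M)\le3/2$ for $t=10(\log j+2)$.* □

Put $\Lambda_k=C_2\log^{3/2}(2k)$, where $C_2\ge2$ is a sufficiently large absolute constant. Note that $\Lambda_k\ge1$. We call a lattice *$k$-sparse* if each of its sublattices of rank $j$, $1\le j\le k$, has determinant at least $\Lambda_k^j$.

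**Proposition 19** *Let $P$ be as in Definition 8. Let $\iota$ be an affine map that sends the unit ball of $\mathbb R^m$ into $P$. Write the $x$-part of $\iota(e)$ as $x(e)=x_0+Ae$. If $A$ is nonsingular and $A^T\mathbb Z^m$ is $k$-sparse, then $\iota(0)$ satisfies every $k$-row cut of $P$.*

**Proof:** Take a cut obtained from (3) and $\psi$. Put $\ell(e)=\sum_i\psi(v_i)s_i(\iota(e))$, and assume by contradiction that $\ell(0)<1$. Since $s_i\circ\iota$ is nonnegative on the unit ball,
$$s_i(\iota(e))=\alpha_i(1+d_i\cdot e)\quad\text{with }\alpha_i\ge0,\ |d_i|\le1 .$$
Choose a unit vector $d_0$ such that the gradient of $\ell$ is a nonnegative multiple of $d_0$. Identity (3) is affine in $e$, so it holds at $\iota(e)$ for all $e\in\mathbb R^m$.

The proof has three steps. We find a region with no point at which $Ux$ is integer, show that this region has large Gaussian measure, and contradict sparsity.

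*Step 1.* For a linear function $p\le\psi$, put $w_i(p)=\alpha_i(\psi(v_i)-p\cdot v_i)\ge0$. Then
$$\ell(e)-p\cdot(Ux(e)+r')=\sum_iw_i(p)(1+d_i\cdot e).\tag{7}$$
The vectors $w(p)$ lie in a subspace $X\subseteq\mathbb R^n$ of dimension at most $k+1$. Let $N(e)$ be the largest of $|d_0\cdot e|$ and the numbers $|\sum_iw_i\,d_i\cdot e|$, where $w$ ranges over the probability vectors in $X$. Then $N$ is a seminorm and $N(e)\le|e|$.

If $N(e)\le1$, then (7) is nonnegative for all $p$, so $\psi(Ux(e)+r')\le\ell(e)$. Put $e_0=-d_0/2$. If $N(e-e_0)\le1/2$, then $N(e)\le1$ and $d_0\cdot e\le0$. In that case $\psi(Ux(e)+r')\le\ell(0)<1$. Since $\psi$ is valid for $r'$, we conclude that
$$2N(e-e_0)>1\quad\text{whenever }Ux(e)\text{ is an integer vector.}\tag{8}$$

*Step 2.* Take an Auerbach basis $w^1,w^2,\dots$ of $X$ for the $\ell_1$ norm. Thus $\|w^l\|_1=1$, and every $w\in X$ has coordinates of absolute value at most $\|w\|_1$ in this basis. Put $\nu_i=\sum_l|w^l_i|$. Then $\sum_i\nu_i\le k+1$, and $w_i\le\nu_i$ for every probability vector $w\in X$. By Jensen's inequality,
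$$\exp\big(N(e)^2/4\big)\le\exp\big((d_0\cdot e)^2/4\big)+\sum_i\nu_i\exp\big((d_i\cdot e)^2/4\big).$$
Let $G$ be a standard Gaussian vector in any subspace of $\mathbb R^m$. At $e=G$, each exponential on the right has mean at most $\sqrt2$. Hence
$$\mathbb EN(G)\le2\sqrt{\log\big(\sqrt2\,(k+2)\big)}.\tag{9}$$

*Step 3.* Let $M\subseteq A^T\mathbb Z^m$ be the lattice generated by the rows of $UA$, and let $W$ be its span. The points $e$ at which $Ux(e)$ is integer form a translate of $M^*+W^\perp$. By (8), $e_0$ is not among them, so $M\neq\{0\}$. These points meet $e_0+W$ in a translate of $M^*$. By (8) and (9), Proposition 11 applies in $W$ to the lattice $M^*$ and the seminorm $2N$, with $s=C\sqrt{\log(2k)}$. The term $u=0$ contributes $1$ to the sum there, and every cosine is at least $-1$. Thus $2-\rho_s(M)\le\rho_s(M)/4$, that is, $\rho_s(M)\ge8/5$.

If $C_2$ is large enough, then $\Lambda_k\ge10s(\log k+2)$. Theorem 18 applied to $M/\Lambda_k$ then gives $\rho_s(M)\le3/2$, a contradiction. □

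We now need a lattice-free simplex whose vertices are lattice points and whose dual lattice stays sparse under many rescalings. We use a random cyclic superlattice of $\mathbb Z^m$, an approach that Kantor [1999] used to find lattice-free simplices of large width. Let
$$B=\Big\{y\in\mathbb R^m_+:\sum_iy_i\le1\Big\}.$$
Let $\mathcal D$ be the set of diagonal matrices with entries $2^{-n_1},\dots,2^{-n_m}$, where $n_i\in\mathbb Z_+$ and $\sum_in_i\le3m$. Note that $|\mathcal D|=\binom{4m}{m}\le16^m$.

**Proposition 20** *There is an absolute constant $\delta\in(0,1)$ such that, for all large $m$, there are a prime $q\le m!/4$ and a vector $a\in\mathbb Z^m$ for which $L=\mathbb Z^m+\mathbb Z\,a/q$ has the following properties.*

1. *$L$ has no point in the interior of $B$.*
2. *For $D\in\mathcal D$ and $1\le j\le m/5$, every sublattice of $DL^*$ of rank $j$ has determinant at least $(\delta\,m^{3/2-2j/m})^j$.*

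**Proof:** Take a prime $q\in[m!/8,\,m!/4]$, so that $q\ge(m/3)^m$ for large $m$. Choose $a$ uniformly modulo $q$. Then $L^*=\{u\in\mathbb Z^m:a\cdot u\equiv0\pmod q\}$.

The interior of $B$ contains $\binom{q-1}{m}\le q^m/m!$ points of $\frac1q\mathbb Z^m$. Each lies in $L$ with probability at most $q^{1-m}$. So part 1 fails with probability at most $1/4$.

For part 2, put $\delta_0=10^{-5}$ and $R_j=\delta_0m^{3/2-2j/m}$. Fix $D$ and $j$. Consider linearly independent vectors $b_1,\dots,b_j\in D\mathbb Z^m$ with Gram–Schmidt vectors $b_i^*$. Call this sequence *short* if its Gram–Schmidt coefficients lie in $[-\frac12,\frac12]$ and
$$\prod_i\max\{|b_i^*|,\sqrt m\}\le R_j^j .$$

We count the short sequences. Let $t_i$ be the least power of two that is at least $\max\{|b_i^*|,\sqrt m\}$. Then $\prod_it_i\le(2R_j)^j$, so for large $m$ each $t_i$ has at most $2^m$ possible values. Fix these values and $b_1,\dots,b_{i-1}$. Then $b_i$ lies in the orthogonal product of a box with sides $t_1,\dots,t_{i-1}$ and a ball of radius $t_i$ and dimension $m-i+1$.

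The cells $b+D[-\frac12,\frac12)^m$, $b\in D\mathbb Z^m$, are disjoint and have volume at least $8^{-m}$. Each lies within distance $\sqrt m/2$ of its center. So the cells of the possible $b_i$ lie in the product above dilated by two. Since $m-i+1\ge4m/5$, the unit ball of this dimension has volume at most $5^mm^{-(m-j)/2}$. The number of choices for $b_i$ is therefore at most
$$40^m\,m^{-(m-j)/2}\,(2t_i)^m\prod_{l<i}2t_l .$$
Multiplying over $i$ and summing over the values $t_i$, we find that the number of short sequences is at most
$$\Big(80^m\,m^{-(m-j)/2}\,(4R_j)^{m+j}\Big)^j\le(320\,\delta_0\,m)^{mj}.$$
Here we used $-\frac{m-j}2+(\frac32-\frac{2j}m)(m+j)=m-\frac{2j^2}{m}$.

For a short sequence, every $j\times j$ minor of the integer vectors $D^{-1}b_i$ has absolute value at most $8^mR_j^j\le8^mm^{3m/10}<q$. Some minor is nonzero, so these vectors are independent modulo $q$. They all lie in $L^*$ with probability $q^{-j}$. Hence the expected number of short sequences in $DL^*$ is at most $(960\,\delta_0)^{mj}\le100^{-mj}$. Summing over $D$ and $j$, we find $a$ for which part 1 holds and no $DL^*$ contains a short sequence.

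The case $j=1$ shows that the shortest vector length $\lambda_1$ satisfies $\lambda_1(DL^*)>R_1\ge\delta_0m^{3/2}/2$. Let $M\subseteq DL^*$ have rank $j\le m/5$. We choose a basis as in Lagarias et al. [1990]. Put $M_j=M$, and let $M_{i-1}$ be the sublattice of $M_i$ orthogonal to a shortest nonzero vector of $M_i^*$. Take a basis adapted to this chain whose Gram–Schmidt coefficients lie in $[-\frac12,\frac12]$. Minkowski's theorem gives $\lambda_1(M_i)\lambda_1(M_i^*)\le i$, so
$$|b_i^*|=1/\lambda_1(M_i^*)\ge R_1/i\ge\delta_0\sqrt m .$$
This basis is not short. Hence $\det M\ge\delta_0^j\prod_i\max\{|b_i^*|,\sqrt m\}\ge(\delta_0R_j)^j$. Take $\delta=\delta_0^2$. □

From now on $m$ is large and $L$ is this lattice. We work in the coordinates $y$, in which the integrality condition reads $y\in L$. A choice of basis of $L$ returns us to $\mathbb Z^m$. In the coordinates $y$, Proposition 19 requires $A^TL^*$ to be $k$-sparse.

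Let $f=\frac1{2m}(1,\dots,1)$, and let $\psi_B$ be the gauge of $B-f$:
$$\psi_B(v)=\max\Big\{2\sum_iv_i,\,-2mv_1,\dots,-2mv_m\Big\}.$$
It is valid for $r=-f$. Since $\|v\|_\infty\le\psi_B(v)\le2m\|v\|_\infty$, we have $\sigma(\psi_B)\le2m$. Let $Q$ be the open cube $f+\frac1{4m}(-1,1)^m$. Then $2y-f\in B$ for all $y\in Q$.

**Proposition 21** *For $1\le k\le m/5$ there are an integer $T_k$ with*
$$c\,\frac{m^{2-4k/m}}{\log^3(2k)}\le T_k\le m^2$$
*and a function $\varphi_0\le1$ on $Q$ with $\varphi_0(f)=1$, such that $\varphi_t=\varphi_0-t/(2T_k)$ has the following property. Whenever $t\ge0$ and $\varphi_{t+1}(y)>0$, there are a vector $d$ and a nonsingular matrix $A$, with $A^TL^*$ $k$-sparse, such that*
$$y+Ae\in Q\quad\text{and}\quad\varphi_t(y+Ae)\ge\varphi_{t+1}(y)+d\cdot e\qquad\text{for }|e|\le1.$$

**Proof:** Put $\tau=4\Lambda_k\delta^{-1}m^{2k/m-1/2}$. For large $m$ we have $m^{-1/2}\le\tau\le1/4$. Let $T_k=\lfloor m/(16\tau^2)\rfloor$, which satisfies the stated bounds. Write $y=f+\zeta/(4m)$ and define
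$$\varphi_0(y)=1+\frac1m\sum_i\log(1-\zeta_i^2).$$

Suppose $\varphi_{t+1}(y)>0$. Let $D$ be diagonal, where $D_{ii}=2^{-n_i}$ is the largest power of two not exceeding $1-\zeta_i^2$. Since $\varphi_0(y)>0$, we have $\sum_in_i\le m+m/\log2\le3m$, so $D\in\mathcal D$. Put $A=\tau D/(4m)$. By Proposition 20 and the choice of $\tau$, the lattice $A^TL^*$ is $k$-sparse.

Passing from $y$ to $y+Ae$ multiplies each of the factors $1\pm\zeta_i$ by a number $1+\alpha$. Here $\alpha$ is linear in $e$ and $|\alpha|\le2\tau|e_i|\le1/2$. So $y+Ae\in Q$. Since $\log(1+\alpha)\ge\alpha-\alpha^2$ in this range,
$$\varphi_0(y+Ae)\ge\varphi_0(y)+d\cdot e-8\tau^2/m$$
for some $d$. Finally, $8\tau^2/m\le1/(2T_k)$. □

The last step restarts the argument on a smaller pyramid, as in the example of Cook et al. [1990].

**Theorem 22 (Depth Theorem)** *Let $m$ be large and $1\le k\le m/5$. Let $P$ be the corner relaxation $y=f+\sum_{j=0}^mv_js_j$, $s\ge0$, where the points $f+v_j$ are the vertices of $B$. Then $\sum_js_j\ge1$ defines a facet of its mixed integer hull, and $P_k^t$ contains a point with*
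$$\sum_js_j\le1-4^{-\lceil t/T_k\rceil}.$$
*Consequently, if $0<\epsilon\le1/8$ and $\phi\in\mathcal M^k_t$ satisfies $(1-\epsilon)\mu_\phi\le\psi_B$, then*
$$t\ge c\,\frac{m^{2-4k/m}}{\log^3(2k)}\,\log\frac1\epsilon .$$

**Proof:** The inequality is the cut given by $\psi_B$. The data are rational, so the hull has dimension $m+1$. The $m+1$ unit vectors $s$ are feasible and tight, so the inequality defines a facet.

Put $z=1-\sum_js_j$. The map $(y,s)\mapsto(y,z)$ identifies $P$ affinely with $\{(y,z):z\le1-\psi_B(y-f)\}$. Each $P^t_k$ contains $B\times\{0\}$, because the vertices of $B$ lie in $L$. Each $P_k^t$ is also closed under decreasing $z$. Indeed, an affine function that is nonnegative on a nonempty set with this property is nonincreasing in $z$, and hence so is the left side of every cut.

Suppose $(f,2\lambda)\in P^{t_0}_k$ with $\lambda>0$. We claim that
$$(y,\lambda\varphi_t(y))\in P^{t_0+t}_k\qquad\text{for all }y\in Q,\ t\ge0.\tag{10}$$
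The point $(y,\lambda)$ is the midpoint of $(f,2\lambda)$ and $(2y-f,0)$. Since $\varphi_0\le1$, this proves the case $t=0$.

Assume (10) for $t$. If $\varphi_{t+1}(y)\le0$, the claim for $t+1$ follows from $(y,0)\in P_k^{t_0+t+1}$. Otherwise, take $A$ and $d$ from Proposition 21. The map
$$\iota(e)=\big(y+Ae,\ \lambda\varphi_{t+1}(y)+\lambda\,d\cdot e\big)$$
sends the unit ball into $P^{t_0+t}_k$. By Proposition 19, $\iota(0)\in P_k^{t_0+t+1}$. This proves (10).

Taking $y=f$ and $t=T_k$ gives $(f,\lambda/2)\in P^{t_0+T_k}_k$. Starting from $(f,1)\in P$, we obtain $(f,4^{-n})\in P^{nT_k}_k$ for all $n$. This is the first assertion.

If $\phi$ is as stated, Proposition 9 shows that $\sum_js_j\ge1-\epsilon$ on $P^t_k$. Hence $\lceil t/T_k\rceil\ge\log_4(1/\epsilon)\ge3/2$, and so $t\ge\frac13T_k\log_4(1/\epsilon)$. □

There are also minimal functions of $PI(r,m)$ that are this hard. The valid function $\min_{w\in L}\psi_B(\cdot+w)$ is dominated by a minimal function $\phi^*$. This function is subadditive and at most $\psi_B$, so it is Lipschitz and $\mu_{\phi^*}\le\psi_B$. The lower bound therefore holds with $\mu_{\phi^*}$ in place of $\psi_B$.

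**Corollary 23** *Let $t(m,k,\epsilon)$ be the least $t$ such that, for every $r$ and every $\psi$ that is valid for $r$, positive away from the origin and of asymmetry at most $2m$, some $\phi\in\mathcal M^k_t$ satisfies $(1-\epsilon)\mu_\phi\le\psi$. For large $m$, $1\le k\le m/\log m$ and $0<\epsilon\le1/8$,*
$$c\,\frac{m^2}{\log^3(2k)}\log\frac1\epsilon\ \le\ t(m,k,\epsilon)\ \le\ Cm^2\log^2m\cdot\log\frac m\epsilon .$$
*For any $k=o(m)$ and $0<\epsilon\le1/8$, we have $t(m,k,\epsilon)=m^{2+o(1)}\log(1/\epsilon)$.*

**Proof:** Combine Theorems 17 and 22, noting that $m^{-4k/m}\ge\exp(-4)$ when $k\le m/\log m$. □

## 5 Convergence of the Split Closure

In this section, we leave the corner relaxation and consider arbitrary polytopes $P$ with integer variables $x\in\mathbb R^m$. A *split cut* is an inequality that holds at all points of $P$ whose $x$-part lies outside some fixed split of $\mathbb Z^m$. The split closure is the set of points of $P$ satisfying all split cuts, and $P^t$ denotes its $t$-th iterate. The *split rank* of an inequality is the least $t$ for which it holds on $P^t$.

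**Proposition 24** *Let $z$ be an affine function that is positive somewhere on $P$. Let $s_1,\dots,s_n$ be affine functions of $x$, and let $Z>0$. Assume that*

1. *$K=\{x:s_i(x)\ge0\ \forall i\}$ is bounded,*
2. *no integer point makes all $s_i$ positive, and*
3. *$z\le Zs_i(x)$ for all $i$ at every point of $P$ with $z>0$.*

*Then $z\le\kappa(1-\eta_m)^t$ on $P^t$, where $\kappa=Z\max_i\max_Ks_i$.*

**Proof:** The set $K$ is a convex body with no interior integer point. Points of $P$ with $z>0$ have $x\in\operatorname{int}K$. Take $H$ from Proposition 14 and let $\bar x$ be the centroid. Concavity gives $H(x)\ge\min_is_i(x)/s_i(\bar x)$ on $K$. Put $\kappa_t=\kappa(1-\eta_m)^t$. We show that $z\le\kappa_tH(x)$ at all points of $P^t$ with $x\in\operatorname{int}K$. The case $t=0$ follows from assumption 3.

Assume the claim for $t$. Consider a point of $P^t$ with $x$-part $x_0\in\operatorname{int}K$ and $z>\kappa_{t+1}H(x_0)$. Take $E$ and $\chi$ for $x_0$. The convex set of points of $P^t$ with $z>\kappa_t\chi(x)$ contains the given point, and it contains no point with $x\in\partial E$. So all of its points have $x\in E$. Hence $z\le\kappa_t\chi(x)$ is a split cut of $P^t$, and it removes the given point. □

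For lower bounds we use the pyramid $P_N=\operatorname{conv}\big(B\times\{0\},(f,N)\big)$, with the condition $y\in L$ and last coordinate $z$. The inequality $z\le0$ is valid for its feasible points.

**Proposition 25** *Let $\lambda>0$ and $(f,2\lambda)\in P_N^{t_0}$. If $z$ is continuous, then $(f,\lambda/2)\in P_N^{t_0+T_1}$. The same holds when $z$ is an integer variable, provided that $\lambda\ge2m^2$.*

**Proof:** Every closure contains $B\times\{0\}$, and so does the convex hull of the points of $P_N^t$ outside any split. We show that $(y,\lambda\max\{\varphi_t(y),0\})\in P_N^{t_0+t}$ for $y\in Q$, with $\varphi_t$ from Proposition 21 for $k=1$. The case $t=0$ is as in (10).

For the inductive step, we may assume $\varphi_{t+1}(y)>0$. Fix a split. It suffices to find a convex combination of points of $P_N^{t_0+t}$ outside the split that lies above $y$ at height at least $\lambda\varphi_{t+1}(y)$.

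Suppose first that the split does not involve $z$, and let $u\in L^*$ be its normal. Then $|A^Tu|\ge\Lambda_1\ge1$. So $y$ is a convex combination of two points $y+Ae^\pm$, $|e^\pm|\le1$, at which $u$ takes integer values. By Proposition 21, the points above them given by the inductive hypothesis will do.

Suppose next that the split involves $z$. The vertical segment above $y$ between heights $\lambda\varphi_{t+1}(y)$ and $\lambda\varphi_t(y)$ lies in $P_N^{t_0+t}$. Its length is $\lambda/(2T_1)\ge1$, so it contains a point outside the split. □

**Theorem 26 (Convergence Theorem)**

1. *Let $P$ be a rational polytope with $m$ integer variables and any number of continuous variables. Let $z\le0$ be a rational inequality valid for its mixed integer points. Then*
$$z\le\kappa\Big(1-\frac{c}{m^2\log^2m}\Big)^t\quad\text{on }P^t,$$
*where $\log\kappa$ is bounded by a polynomial in the encoding length of $P$ and $z$.*
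2. *For large $m$, there are a rational simplex with $m$ integer variables and one continuous variable, and a valid inequality $z\le0$, such that $\max_{P^t}z\ge\frac14(1-C/m^2)^t$ for all $t$.*

**Proof:**

1. We may assume that $z$ is positive somewhere on $P$. Consider the pairs $(x,\zeta)$ such that some point of $P$ with $x$-part $x$ has $z\ge\zeta$. They form a polyhedron described by inequalities $q_i\zeta\le p_i(x)$. Here $q_i\in\mathbb Z_+$, the $p_i$ are affine with integer coefficients, and each inequality has polynomial size; see Schrijver [1986, Chapter 10]. Put $s_i=p_i$ if $q_i>0$, and $s_i=p_i+1$ if $q_i=0$.

   The inequalities with $q_i=0$ describe the projection of $P$, so $K$ is bounded. An integer $x$ with all $s_i(x)>0$ satisfies every inequality for small $\zeta>0$, contrary to validity. Assumption 3 of Proposition 24 holds with $Z=\max\{1,\max_Pz\}$. The resulting $\kappa$ has polynomial size.

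2. Take $P_1$ with $z$ continuous. Proposition 25 gives $\max_{P_1^t}z\ge4^{-\lceil t/T_1\rceil}$, and $T_1\ge cm^2$. □

**Theorem 27 (Split Rank Theorem)** *For integers $n,\Delta\ge2$, consider pure integer polytopes $P=\{x:Ax\le b\}\subseteq[-\Delta,\Delta]^n$ and inequalities $\alpha\cdot x\le\beta$ valid for their integer points. Assume that all entries of $A,b,\alpha,\beta$ are integers of absolute value at most $\Delta$.*

1. *Every such inequality has split rank at most $Cn^2\log^2n\cdot\log(n\Delta)$.*
2. *If $n$ is large and $\Delta\ge n^{2n}$, some such inequality has split rank at least $cn^2\log\Delta$.*

**Proof:**

1. Put $z=\alpha\cdot x-\beta$, and assume that $z$ is positive somewhere on $P$. Apply Proposition 24 to the functions $z$, $\Delta+1\pm x_i$, and $b_i+1-A_ix$. The last of these are the relaxed slacks used by Bhardwaj and Narayanan [2026b]. We may take $Z=\max\{1,\max_Pz\}$, so $\kappa\le(n\Delta)^C$. After $O(\eta_n^{-1}\log(n\Delta))$ rounds we have $z<1$, and one more split gives $z\le0$.

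2. Put $m=n-1$ and $N=\lfloor\sqrt\Delta\rfloor$, and take $P_N$ with $z$ integer. By part 2 of Proposition 20, $a\not\equiv0\pmod q$. After permuting coordinates and multiplying $a$ by a unit modulo $q$, we may assume that $a_1=1$ and $0\le a_i<q$. Then $a/q$ and the last $m-1$ unit vectors form a basis of $L$. In the corresponding coordinates $x$, we have $qy_1=x_1$ and $qy_i=a_ix_1+qx_i$ for $i\ge2$. The pyramid is given by
$$z\ge0,\qquad qz\le2mN\,qy_i\ \ (1\le i\le m),\qquad qz\le2N\Big(q-\sum_iqy_i\Big).$$
All coefficients are at most $2mqN\le m^m\sqrt\Delta\le\Delta$ in absolute value. All coordinates on $P_N$ are at most $\max\{q,N\}\le\Delta$ in absolute value. By Proposition 25, the split rank of $z\le0$ exceeds $T_1\lfloor\log_4(N/(4m^2))\rfloor\ge cn^2\log\Delta$. □

## 6 Conclusion

We have shown that nested one-row cuts reproduce the continuous coefficients of every cut from a bounded lattice-free set to any accuracy. Up to logarithmic factors, the worst-case depth required is quadratic in the number of rows. Building blocks with up to $m/\log m$ rows do not change this order. The hard cuts are facet-defining intersection cuts from simplices, which gives a quantitative answer to the challenge of Dey and Richard [2007]. The same exponent governs the convergence of the split closure.

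Three questions remain. The first is whether the factor $\log^2m$ in the upper bounds can be removed. It enters only through Theorem 13. The second concerns outer functions with a constant fraction of the $m$ rows. There Theorem 22 gives the exponent $2-4k/m$ for $k\le m/5$, and we have no matching upper bound. The third is computational. Our merges may involve very many distinct functions, and it would be useful to know how much of their strength survives when each round is limited to polynomially many cuts.
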